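# To Reweight or to Remargin: A Tight Factor of Two for Fair Robust Learning over Unrestricted Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair Robust Learning (FRL) of Xu et al. (2021) helps weak classes in adversarial training by tuning class weights and perturbation margins. We determine how close one model trained in this way can come to the optimal worst-class robust error, when training minimizes weighted 0–1 errors over all classifiers. The answer is a factor of two for every number of classes $k\ge2$. One-dimensional examples show that no choice of positive weights and capped margins guarantees a smaller factor. Conversely, reweighting alone comes within a factor $2+\delta$ of any feasible positive class-wise targets, for standard and robust errors simultaneously. The known general guarantee for weighted sums is a factor of $k$. For fixed $\delta$ our schedule takes $O(k)$ rounds, which is optimal among schedules that weight and observe only class-wise robust errors. Finally, we show that the factor becomes linear in $k$ for top-2 prediction, for linear models, and for targets on boundary errors. The first and last of these three bounds concern reweighting at a fixed margin.

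## 1 Introduction

Adversarial training (Madry et al., 2018; Zhang et al., 2019) can leave some classes far more vulnerable than others. Xu et al. (2021) documented this robust fairness problem and proposed FRL to reduce it. FRL repeatedly measures the errors of each class and retrains with a cost-sensitive objective. In terms of 0–1 errors, that objective has the form

$$
L(f)=\sum_{i=1}^k \Big[a_i\,\mathcal R_0(f,i)+b_i\big(\mathcal R_{\epsilon_i}(f,i)-\mathcal R_0(f,i)\big)\Big],\tag{1}
$$

where $\mathcal R_\rho(f,i)$ is the error on class $i$ under perturbations of size $\rho$. The *Reweight* strategy tunes $a_i$ and $b_i$. The *Remargin* strategy tunes $\epsilon_i$.

Many later methods change the rule that selects weights and margins. This raises a question about all such rules: *how good can a minimizer of Eq. 1 be under the best choice of its parameters?*

The usual analyses do not settle this. No-regret arguments control a mixture of the iterates, whereas FRL returns one iterate. For a single minimizer, the theory of weighted sums gives a factor of $k$, which is tight for general multiobjective problems (Bazgan et al., 2022). Minimizing the unweighted sum of class-wise robust errors already achieves that factor. To our knowledge, no better general guarantee was known for the adversarial 0–1 loss.

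Our contributions are as follows.

- **The limit is two.** Over unrestricted classifiers, positive weights and capped margins cannot guarantee a factor below 2 (Theorem 1). Weights alone achieve $2+\delta$ for every $k$ (Theorem 2). We also determine, up to its boundary, the region of unequal factors that can be promised to the classes (Corollary 1).
- **Reaching it takes $\Theta(k)$ rounds.** This holds for fixed $\delta$ and schedules driven by class-wise robust errors (Theorems 2 and 3).
- **Small changes to the problem raise the limit to order $k$.** With top-2 predictions, every reweighted minimizer can have robust error $1-O(1/k)$ on some class, although error $O(1/k)$ on all classes is possible (Theorem 4). Linear models and boundary-error targets also give gaps of order $k$ (Theorems 5 and 6).

These results concern a fixed distribution, which may be empirical, and an idealized training step. They make no claim about generalization or the cost of optimization. We measure fairness by upper bounds on each class's error, as the worst-class columns in the experiments of Xu et al. do.

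## 2 Preliminary Studies

We begin with a task on the real line, with attack radius 1. Class 1 has mass $0.24$ at $-1.2$ and mass $0.25$ at $0.5$. Class 2 is its mirror image. The remaining mass is far away and easy to classify.

**Table 1.** Errors of three classifiers. For each of them, the standard and robust errors coincide.

| Prediction near the origin | Class 1 | Class 2 |
|---|---|---|
| Always 1 | 0% | 49% |
| Always 2 | 49% | 0% |
| 1 on the left, 2 on the right | 25% | 25% |

The third classifier is fair and nearly halves the worst-class error. However, $0.25(a_1+a_2)>0.49\min(a_1,a_2)$ for all positive weights, so Eq. 1 always prefers one of the first two. Changing the margins does not help, because those two have no boundary error to penalize.

One might expect this loss to accumulate as classes are added. We will show that it does not.

## 3 Theoretical Analysis

**Notation.** A task consists of class distributions $P_1,\dots,P_k$ on $\mathbb R^d$, a norm with closed balls $B(x,\rho)$, and an attack radius $\epsilon>0$. A classifier is any Borel map $f:\mathbb R^d\to[k]$. Let

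$$\mathcal R_\rho(f,i)=P_i\{x:\ f(z)\ne i\text{ for some }z\in B(x,\rho)\}.$$

This set is analytic, and hence measurable in the completion of $P_i$. The standard, robust and boundary errors are $\mathcal R_{\rm nat}=\mathcal R_0$, $\mathcal R_{\rm rob}=\mathcal R_\epsilon$ and $\mathcal R_{\rm bndy}=\mathcal R_{\rm rob}-\mathcal R_{\rm nat}$.

An *FRL objective* is Eq. 1 with $a_i,b_i>0$ and $0\le\epsilon_i\le\bar\epsilon$. The cap $\bar\epsilon\ge\epsilon$ is arbitrary but fixed; Xu et al. use $2\epsilon$. A *Reweight objective* has every $\epsilon_i=\epsilon$. The Lagrangian displayed by Xu et al. also takes positive parts of the constraint violations. We study the cost-sensitive step that they describe, rather than that nonlinear penalty.

An *$\eta$-minimizer* is a classifier whose objective is within $\eta$ of the infimum. In all constructions we rescale so that $\epsilon=1$.

### 3.1 A Lower Bound for All Weights and Margins

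**Theorem 1.** *Let $k\ge2$, let $\alpha_1,\alpha_2>1$ satisfy $1/\alpha_1+1/\alpha_2>1$, and let $0<r\le1/\max(\alpha_1,\alpha_2)$. There is a task on $\mathbb R$ with smooth class densities such that:*

1. *some classifier has robust error at most $r$ on every class;*
2. *for every FRL objective there is $\eta>0$ such that every $\eta$-minimizer $f$ satisfies $\mathcal R_{\rm rob}(f,1)\ge\alpha_1r$ or $\mathcal R_{\rm rob}(f,2)\ge\alpha_2r$.*

*In particular, one may take $\alpha_1=\alpha_2$ arbitrarily close to 2.*

**Proof.** We use smooth bumps of radius $0.1$. Class 1 has an *outer* bump of mass $(\alpha_1-1)r$ at $-1.2$ and an *inner* bump of mass $r$ at $0.5$. Class 2 has an outer bump of mass $(\alpha_2-1)r$ at $1.2$ and an inner bump of mass $r$ at $-0.5$.

Let $I=[-2-\bar\epsilon,\,2+\bar\epsilon]$. Put the remaining mass of each class in one remote bump. Keep these bumps more than $2\bar\epsilon$ from $I$ and from each other.

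For part 1, predict 1 on the left half of $I$, predict 2 on the right half, and predict correctly around the remote bumps.

For part 2, suppose that $\mathcal R_{\rm rob}(f,i)<\alpha_ir$ for both $i=1,2$. Then each of these classes has a robustly classified point in one of its two central bumps. The two points are more than 2 apart, so both lie in outer bumps. The unit ball around any point of an outer bump contains the other class's inner bump. Hence $f$ misclassifies both inner bumps, and the central bumps contribute at least $r(a_1+a_2)$ to $L(f)$.

Let $M=\min(a_1\alpha_1,a_2\alpha_2)$. Replace $f$ on $I$ by the better of the constants 1 and 2. The central contribution becomes $rM$, and the remote contribution is unchanged. The objective therefore falls by at least

$$r(a_1+a_2-M)\ \ge\ rM(1/\alpha_1+1/\alpha_2-1)\ >\ 0.$$

Any smaller $\eta>0$ works. ∎

For two classes and $\alpha_1=\alpha_2$, the same task also defeats the cross-entropy plus KL loss used to implement FRL. Appendix A.1 proves this.

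### 3.2 An Exchange Inequality for a Sequence of Models

A *criterion* $j\in[n]$ consists of a class $y_j$ and a radius $\rho_j\ge0$. Write $R_j(f)=\mathcal R_{\rho_j}(f,y_j)$. The next lemma bounds the total excess error of a sequence of minimizers, even when each criterion is evaluated in a different round.

**Lemma 1.** *Let $v^1\le\dots\le v^T$ be coordinatewise nondecreasing positive weight vectors. Let $f_t$ be an $\eta_t$-minimizer of $\sum_jv_j^tR_j$ over all classifiers. For every classifier $g$, every $J\subseteq[n]$ and every choice of rounds $t_j\in[T]$,*

$$
\sum_{j\in J}v_j^{t_j}\big(R_j(f_{t_j})-R_j(g)\big)\ \le\ \sum_{j=1}^n v_j^TR_j(g)+\sum_{t=1}^T\eta_t.\tag{2}
$$

**Proof.** A *test* is a pair $(j,x)$. A classifier passes it if it equals $y_j$ throughout $B(x,\rho_j)$. Let $E(f)$ be the set of tests that $f$ fails. Let $\nu_t$ be the measure that equals $v_j^tP_{y_j}$ on the tests of criterion $j$. The objective in round $t$ is then $\nu_t(E(f))$. Define

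$$U_t=\bigcup_{s=t}^T\big(E(f_s)\setminus E(g)\big),\qquad D_t=\bigcup_{s=t}^T\big(E(g)\setminus E(f_s)\big),$$

with $U_{T+1}=D_{T+1}=\emptyset$. We compare $f_t$ with a classifier built from the *later* models:

$$
\tilde f_t(z)=\begin{cases}g(z)&\text{if }f_s(z)=g(z)\text{ for all }t<s\le T,\\ f_t(z)&\text{otherwise.}\end{cases}
$$

This classifier passes a test in each of three cases.

1. Both $f_t$ and $g$ pass it. At each point, $\tilde f_t$ agrees with one of them.
2. Both $f_t$ and some later $f_s$ pass it. At each point, $\tilde f_t$ equals either $f_t$ or the common value of $g$ and $f_s$.
3. The classifier $g$ and all later $f_s$ pass it. Then $\tilde f_t=g$ on the whole ball.

Cases 1 and 2 give $E(\tilde f_t)\setminus E(f_t)\subseteq D_t\setminus D_{t+1}$. Case 3 gives $U_t\setminus U_{t+1}\subseteq E(f_t)\setminus E(\tilde f_t)$. Since $f_t$ is an $\eta_t$-minimizer,

$$\nu_t(U_t\setminus U_{t+1})\le\nu_t(D_t\setminus D_{t+1})+\eta_t.$$

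Sum over $t$. The sets $D_t\setminus D_{t+1}$ are disjoint subsets of $E(g)$, and $\nu_t\le\nu_T$. So the right side is at most the right side of Eq. 2.

On the left, for each $j\in J$ retain only the tests of criterion $j$ and the rounds $t\ge t_j$. The sets $U_t\setminus U_{t+1}$ in these rounds partition $U_{t_j}$, which contains $E(f_{t_j})\setminus E(g)$. Also $v_j^t\ge v_j^{t_j}$. The retained terms thus sum to at least $v_j^{t_j}(R_j(f_{t_j})-R_j(g))$. ∎

Each error of $g$ is charged at most once over the whole run. This is what removes the dependence on $k$.

## 4 Monotone Reweighting

### 4.1 Objective of Robust Fairness

Call targets $r_1,\dots,r_n>0$ *feasible* if a random classifier $g$, drawn from a finite set, satisfies $\mathbb E\,R_j(g)\le r_j$ for all $j$. This includes targets met by one deterministic classifier. We seek a single reweighted minimizer that nearly meets all the targets.

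For robust errors alone, take $n=k$. To control standard errors as well, take $n=2k$. In both cases a positive combination of the criteria is a Reweight objective, because

$$u\,\mathcal R_{\rm nat}+v\,\mathcal R_{\rm rob}=(u+v)\,\mathcal R_{\rm nat}+v\,\mathcal R_{\rm bndy}.$$

### 4.2 Reweight Attains the Lower Bound

> **Algorithm 1: Monotone Reweighting**
>
> **Input:** targets $r_j>0$ and $0<\delta\le1$. Set $\lambda=1+\delta/3$, $\eta=\delta^2/20$ and every $w_j=1$.
>
> 1. Train any $\eta$-minimizer $f$ of $\sum_jw_jR_j(f)/r_j$.
> 2. If $R_j(f)\le(2+\delta)r_j$ for every $j$, return $f$.
> 3. Multiply $w_j$ by $\lambda$ for every violated $j$, and go to step 1.

**Theorem 2.** *For every task and all feasible targets, Algorithm 1 with unrestricted classifiers stops within*

$$T=\Big\lceil\frac{4n}{\delta}\log\frac6\delta\Big\rceil$$

*rounds. Moreover, there are weights for which every $\eta$-minimizer satisfies $R_j(f)\le(2+\delta)r_j$ for all $j$.*

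**Proof.** Suppose that each of the first $T$ rounds has a violation. Let $W_j$ be the weights after these rounds, and put $W=\sum_jW_j$. Let $J$ contain the criteria that were ever violated, and let $t_j$ be the last round in which $j$ was violated. In that round $w_j=W_j/\lambda$.

Apply Lemma 1 with $v_j=w_j/r_j$, and average over the random classifier $g$ that witnesses feasibility. This gives

$$\frac{1+\delta}{\lambda}\sum_{j\in J}W_j\le W+T\eta.$$

We have $1+\delta\ge\lambda^2$, and $W_j=1$ outside $J$. Hence $\lambda(W-n)\le W+T\eta$. Since $\delta\log(6/\delta)\le\log6$, we also have $T\eta\le(4n\log6+1)/20<2n/3$. Therefore

$$\frac\delta3W\le\frac{4n}3+\frac{2n}3,\qquad\text{so}\qquad W\le\frac{6n}\delta.$$

At least one weight increased in each round. The arithmetic–geometric mean inequality now gives $\lambda^T\le\prod_jW_j\le(6/\delta)^n$. As $\log\lambda>\delta/4$, this contradicts the choice of $T$.

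For the second claim, let step 1 return a violating $\eta$-minimizer whenever one exists. The algorithm still stops, so none exists at its final weights. ∎

The targets need not be known to be feasible. A run that does not stop within $T$ rounds certifies that they are not, so one can search over a common target $r$.

Theorems 1 and 2 show that Remargin adds nothing to the worst-case factor of Reweight. This remains true when classes are promised different factors. Call $\alpha\in(1,\infty)^k$ *attainable* if, for every task and all feasible robust-error targets, there are an FRL objective and $\eta>0$ whose $\eta$-minimizers all satisfy $\mathcal R_{\rm rob}(f,i)\le\alpha_ir_i$ for every $i$.

**Corollary 1.** *If $1/\alpha_i+1/\alpha_j<1$ for all $i\ne j$, then $\alpha$ is attainable by Reweight alone. If $1/\alpha_i+1/\alpha_j>1$ for some $i\ne j$, then it is not attainable.*

The proof is in Appendix A.2. The generic weighted-sum argument requires $\sum_i1/\alpha_i<1$, whereas here only pairs of classes matter.

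### 4.3 The Number of Rounds

At constant additive accuracy, a nearly minimax *mixture* can be found in $O(\log k)$ rounds (Diana et al., 2021). Finding a good single minimizer can take exponentially longer.

**Theorem 3.** *Let $k$ be a multiple of 6. There are a random $\ell_\infty$ task and an oracle returning exact minimizers of $\sum_iw_i\mathcal R_{\rm rob}(f,i)$ with the following properties.*

1. *Some classifier always has robust error $1/5$ on every class.*
2. *Suppose a possibly randomized schedule chooses positive weights using only the class-wise robust errors of earlier models. The probability that any of its first $T$ models has worst-class robust error below $4/5$ is at most $36T/k$.*

The proof is in Appendix A.4. On these tasks, Algorithm 1 reaches worst-class error at most $3/5$ in $O(k)$ rounds.

## 5 Ablation Study

Theorem 2 concerns one predicted label, unrestricted classifiers, and targets on standard and robust errors. We now change each of these features in turn. The proofs are in Appendices A.5–A.7.

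### 5.1 Predicting Two Labels

A top-$q$ classifier outputs a set of $q$ labels. It is robust at a sample if that set contains the true label throughout the perturbation ball.

**Theorem 4.** *There is an absolute constant $C$ with the following property. For every $q\ge2$ and all sufficiently large $k$, there is a finitely supported $\ell_\infty$ task such that:*

1. *some top-$q$ classifier has robust error at most $C/k$ on every class;*
2. *for all positive weights, every minimizer of $\sum_iw_i\mathcal R_{\rm rob}(f,i)$ over all top-$q$ classifiers has robust error at least $1-C/k$ on some class.*

Uniform weights always give a factor of at most $k$. Thus the limit of reweighting jumps from 2 at $q=1$ to $\Theta(k)$ at $q=2$. The result is asymptotic: our constant $C$ is very large, and the dimension is exponential in $k$.

### 5.2 Linear Models

A linear classifier predicts $\arg\max_is_i(x)$ for affine scores $s_i$, breaking ties by index.

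**Theorem 5.** *Let $k\ge2$, $0<\alpha<k$ and $r=1/(k+\alpha)$. For any norm on $\mathbb R^{2k}$, there is a task on which some linear classifier has robust error at most $r$ on every class. Yet every minimizer of every FRL objective over linear classifiers has standard error at least $\alpha r$ on some class.*

Thus some assumption on model capacity is necessary in Theorem 2.

### 5.3 Boundary Errors

Xu et al. impose separate constraints on standard and boundary errors, and report that Reweight does little for the latter. The next example shows a worst-case obstruction for such targets. It makes no claim about Remargin.

**Theorem 6.** *Let $k\ge2$, $0<\alpha<k$ and $r=1/k^2$. There is an $\ell_\infty$ task on $\mathbb R^2$ on which some classifier has boundary error $r$ and standard error $(k-1)r$ on every class. Yet every minimizer of every Reweight objective has a class with boundary error at least $\alpha r$ or standard error at least $\alpha(k-1)r$.*

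## 6 Related Work

**Fairness in Robust Learning.** Benz et al. (2020) and Xu et al. (2021) used class weights to reduce disparities in robustness. Wei et al. (2023) also adapt the attack strength to each class. Pethick et al. (2023) bound the worst-class loss averaged over an ensemble of iterates. The no-regret bound of Li and Liu (2023) controls each class at its own best iterate. Theorem 2 controls all classes at one iterate, under a stronger assumption on the training step.

**Reductions and Single Models.** The cost-sensitive reductions of Agarwal et al. (2018) and Diana et al. (2021) return randomized classifiers. Larsen et al. (2024) study the hardness of derandomizing such outputs. A majority vote loses at most a factor of two, by the threshold rounding familiar from vertex cover (Hochbaum, 1982). However, the vote need not minimize any reweighted objective, so this does not bound the output of FRL. Elenter et al. (2024) do bound the constraint violations of individual Lagrangian minimizers. They assume smooth convex losses and a strongly convex objective, which excludes 0–1 errors.

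**Weighted Sums and Conflict Graphs.** Weighted sums approximate $n$ positive minimization objectives within a factor of $n$, and this is tight in general (Glaßer et al., 2010; Bazgan et al., 2022). That bound already gives the factor two for two criteria. The new point in Theorem 2 is that the factor does not grow with $n$. Theorems 1 and 5 realize the classical phenomenon of unsupported Pareto points in classification, in a form that survives changes of margin.

The description of robustness by conflict graphs is due to Bhagoji et al. (2019) and was extended to many classes by Dai et al. (2023). Lemma 1 is in the spirit of the vertex-cover exchanges of Nemhauser and Trotter (1975). Algorithm 1 is a multiplicative-weights rule that only raises weights, as in an ascending auction. Theorem 4 uses the weighted Erdős–Ko–Rado theorem in the form given by Friedgut (2008).

## 7 Conclusion

With unrestricted classifiers and 0–1 training objectives, tuning class weights and margins guarantees a factor arbitrarily close to two, and no smaller factor. Weights alone suffice. A better guarantee in this setting must therefore come from a different kind of objective or output. It remains open whether the upper bound has an analogue for the 0–1 errors of models trained with surrogate losses.

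## A Appendix

### A.1 The Lower Bound for the Surrogate Loss

Let $k=2$, and let $p=(p_1,p_2)$ be a Borel model of class probabilities. A point of class $i$ is robust if $p_i>1/2$ throughout its attack ball.

**Proposition 1.** *Take the task of Theorem 1 with $k=2$ and $\alpha_1=\alpha_2=\alpha<2$. For any positive weights and capped margins, no model with both robust errors below $\alpha r$ minimizes*

$$\sum_{i=1}^2\mathbb E_{x\sim P_i}\Big[-a_i\log p_i(x)+b_i\sup_{z\in B(x,\epsilon_i)}\mathrm{KL}\big(p(x)\,\|\,p(z)\big)\Big].$$

**Proof.** Take such a model. We may assume that its loss is finite, since the constant model $1/2$ has finite loss. As in Theorem 1, the true label has probability below $1/2$ throughout both inner bumps.

Let $\sigma_t(u)$ move $u$ toward $1/2$ by $\min(t,|u-1/2|)$. Apply $\sigma_t$ to both probabilities on $I$. For Bernoulli parameters,

$$\mathrm{KL}(u\|u')=\int_u^{u'}\frac{s-u}{s(1-s)}\,ds.$$

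The map $\sigma_t$ is nondecreasing and 1-Lipschitz, and it does not decrease $s(1-s)$. Substitution in the integral gives $\mathrm{KL}(\sigma_tu\|\sigma_tu')\le\mathrm{KL}(u\|u')$. Every training ball lies inside $I$ or outside it, so no KL term increases.

The cross-entropy increases by at most $2t$ at any point. It does not increase on the inner bumps. Where the true label has probability $u\le1/2-t$, it changes by $\log\frac u{u+t}\le-2t$. As $t\downarrow0$, the total change is therefore at most

$$2tr(a_1+a_2)\big(\alpha-2+o(1)\big),$$

which is negative for small $t$. ∎

### A.2 Proof of Corollary 1

For the negative statement, apply Theorem 1 to the offending pair with slightly larger factors.

For the positive statement, put $\beta_i=\alpha_i-1$ and order the classes so that $\beta_1\le\beta_2\le\cdots$. The hypothesis says that $\beta_1\beta_2>1$. If $\beta_1>1$, use Theorem 2. Otherwise choose $\lambda>1$ with $\lambda^2<\beta_1\beta_2$.

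Suppose no Reweight objective works for some task and feasible targets. Run Algorithm 1 with this $\lambda$ and thresholds $\alpha_ir_i$, taking a violating $2^{-t}$-minimizer in round $t$. The run never stops, so the weights are unbounded.

After any number of rounds, let $x$ be the weight of class 1 and let $y$ be the sum of the other weights. As in Theorem 2, Lemma 1 gives

$$\frac{\beta_1(x-1)+\beta_2(y-k)}{\lambda}\le x+y+1.\tag{3}$$

Suppose class 1 is violated in round $t$. Compare $f_t$ with the classifier that predicts 1 wherever $g$ does and follows $f_t$ elsewhere. Its robust error on class 1 is at most $\mathcal R_{\rm rob}(g,1)$. On any other class $i$, it is at most $\mathcal R_{\rm rob}(f_t,i)+\mathcal R_{\rm rob}(g,i)$. Near-optimality of $f_t$, averaged over $g$, gives $\beta_1w_1^t\le\sum_{i\ne1}w_i^t+1$. Hence

$$x\le1+\lambda(y+1)/\beta_1.$$

Since $\beta_1<\lambda$, we may substitute this into Eq. 3. It follows that $(\beta_2/\lambda-\lambda/\beta_1)\,y$ is bounded independently of the number of rounds. The coefficient is positive, so $y$ and $x$ are bounded. This is a contradiction. ∎

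### A.3 From Graphs to Tasks

Consider a finite graph whose vertices have labels and masses, with total mass 1 for each label. Call a clique *rainbow* if its labels are distinct. A classifier *keeps* a vertex if it is robust there, and otherwise *drops* it.

**Lemma 2.** *The vertices can be placed in $\ell_\infty$ space so that, for every $q<k$, a set can be kept by a top-$q$ classifier exactly when it contains no rainbow clique of size $q+1$.*

**Proof.** Use one coordinate for each vertex. Coordinate $u$ of the point $x_v$ is $3$ if $u=v$, is $3/2$ if $u$ and $v$ are adjacent, and is $0$ otherwise. Two distinct unit balls meet exactly when their vertices are adjacent.

Pairwise intersecting boxes have a common point, so a rainbow $(q+1)$-clique cannot be kept. Conversely, suppose a set has no such clique. Then the balls of its vertices demand at most $q$ labels at any point. Output those labels, padded with the smallest unused ones. ∎

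Give a vertex of label $i$ the *weight* $w_i$ times its mass. Minimizing the weighted robust error means keeping an allowed set of maximum weight.

### A.4 Proof of Theorem 3

Split the classes into blocks of six. Class $i$ has a light vertex $\ell_i$ of mass $1/5$ and a heavy vertex $h_i$ of mass $4/5$. Independently in each block, choose a uniformly random *hidden* class $z$, and let $z'$ be its cyclic successor in the block. Add these edges:

- $\ell_i$ to $h_z$, for each $i\ne z$ in the block;
- $\ell_z$ to $h_{z'}$;
- every pair of light vertices in different blocks.

Apply Lemma 2 with $q=1$. Keeping all heavy vertices gives error $1/5$ on every class. An allowed set that contains a light vertex has light vertices from only one block, and it omits a heavy vertex.

Fix the weights. For a class $z$, suppose it were hidden, and let $\Gamma(z)$ be the largest gain from adding a nonempty set of light vertices of its block and dropping their heavy neighbors. This number depends only on $z$ and the weights. If $z$ has the smallest weight in its block, the other five light vertices give $\Gamma(z)\ge w_z-4w_z/5>0$.

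The oracle scans the classes with $\Gamma(z)>0$ in decreasing order of $\Gamma$, breaking ties in a fixed way. At the first hidden class it stops and returns a best exchange for that class. If it finds none, it keeps all heavy vertices. Its answer is an exact minimizer.

Say that a block is *revealed* when a scan first reaches one of its classes. The reported errors depend only on the weights and on the hidden classes of revealed blocks. Hence, given the whole history, each newly revealed block stops the current scan with probability $1/6$. The expected number of blocks revealed in $T$ rounds is at most $6T$.

An answer has worst-class error below $4/5$ only if its scan finds no hidden class. Every block has a class on the list, so all $k/6$ blocks must then have been revealed. Markov's inequality bounds the probability of this by $36T/k$. ∎

### A.5 Proof of Theorem 4

For $S\subseteq[m]$, let $\mu(S)=(1/3)^{|S|}(2/3)^{m-|S|}$. A family is *$t$-intersecting* if any two members, possibly equal, share at least $t$ elements. We use one external result.

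**Weighted Erdős–Ko–Rado theorem (see Friedgut, 2008).** *If $0<p<1/(t+1)$, every $t$-intersecting family of subsets of $[m]$ has measure at most $p^t$ under the product measure with bias $p$.*

By continuity in $p$, a $t$-intersecting family has $\mu$-measure at most $3^{-t}$ for $t=1,2$.

It suffices to treat $q=2$. For larger $q$, add $q-2$ classes, each consisting of one vertex adjacent to all others. Dropping one of these gives error 1. If all are kept, the condition on the remaining vertices is exactly the absence of rainbow triangles.

**Construction.** Let $m=k-3$ be large, and set

$$N=50,\quad\theta=1.1,\quad\kappa=\theta^{-1/N},\quad\gamma=\Big(\frac{1-\kappa}2\Big)^N,\quad r=\frac{3N}{\gamma m}<\frac12.$$

The last three classes consist of single vertices $e_+,e_-,e_0$. Each class $c\in[m]$ has:

- a vertex $h_c$ of mass $1-2r$;
- a vertex $v_{ci}$ of mass $r/(m-1)$ for each $i\in[m]\setminus\{c\}$;
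- a vertex $(J,c,\tau,S)$ of mass $u\mu(S)$ for each $N$-element set $J\subseteq[m]$ containing $c$, each type $\tau\in\{+,0,-\}$ and each $S\subseteq[m]$. Here $u=r/\big(3\binom{m-1}{N-1}\big)$.

The masses of each class sum to 1. Call the $h$ and $e$ vertices *heavy*. The vertices with a common $J$ form a *gadget*. The edges are exactly the following.

1. For all $c\ne i$, the vertices $e_0,h_i,v_{ci}$ form a triangle.
2. The vertex $e_+$ is adjacent to all gadget vertices of type $+$ or $0$. The vertex $e_-$ is adjacent to all those of type $-$ or $0$.
3. The vertex $h_i$ is adjacent to every gadget vertex whose set contains $i$.
4. Take two distinct vertices in one gadget, with sets $S,S'$. If one has type $+$ and the other has type $-$, they are adjacent when $|S\cap S'|=1$. Otherwise they are adjacent when $S\cap S'=\emptyset$.

The heavy vertices span no triangle. Keeping them gives error at most $2r$ on every class. We show that every minimizer drops a heavy vertex, and so has a class with error at least $1-2r$. As $r=O(1/k)$, this proves the theorem.

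Suppose a minimizer keeps all heavy vertices. Let $j$ have the smallest weight in $[m]$, and normalize $w_j=1$. Dropping $h_j$ costs less than 1.

**Step 1: the weights lie in a polynomial range.** Each $v_{cj}$ is dropped, because it forms a rainbow triangle with $e_0$ and $h_j$. Dropping $h_j$ would allow all of them to be kept. Optimality gives $\sum_{c\in[m]\setminus\{j\}}w_c\,r/(m-1)<1$. Since $r\ge1/m$, we obtain $1\le w_c\le m^2$ for all $c\in[m]$.

**Step 2: many gadgets have nearly equal weights.** Let $A_s=\{c\in[m]:\theta^s\le w_c<\theta^{s+1}\}$. Since $\sum_{s\ge0}(1-\kappa)\kappa^s=1$, some $s$ satisfies $|A_s|\ge(1-\kappa)\kappa^sm$. Step 1 gives $\theta^s\le m^2$. Thus $|A_s|\ge(1-\kappa)m^{1-2/N}\ge2N$ for large $m$. The number of gadgets with $J\subseteq A_s$ is then at least

$$\Big(\frac{|A_s|}{2m}\Big)^N\binom mN\ \ge\ \gamma\theta^{-s}\binom mN.\tag{4}$$

**Step 3: each such gadget retains little weight.** Fix $J\subseteq A_s$. Let $F_\tau$ contain the sets $S$ for which $(J,c,\tau,S)$ is kept for at least three labels $c$.

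The family $F_+\cup F_0$ is 1-intersecting. Otherwise two disjoint members, taken with different labels, would form a rainbow triangle with $e_+$. The same argument with $e_-$ applies to $F_-\cup F_0$.

The family $F_+\cap F_-$ is 2-intersecting. Its members intersect by the previous paragraph. Suppose that two of them satisfy $S\cap S'=\{i\}$. Choose kept vertices $(J,c,+,S)$ and $(J,c',-,S')$ with $c,c',i$ distinct, which is possible because each has three available labels. They form a rainbow triangle with $h_i$, a contradiction.

Any three families satisfy the pointwise inequality

$$\mathbf 1_{F_+}+\mathbf 1_{F_0}+\mathbf 1_{F_-}\le\mathbf 1_{F_+\cup F_0}+\mathbf 1_{F_-\cup F_0}+\mathbf 1_{F_+\cap F_-}.$$

Hence $\sum_\tau\mu(F_\tau)\le\frac13+\frac13+\frac19=\frac79$. The kept weight in this gadget is at most

$$\theta^{s+1}u\sum_\tau\big(2+48\mu(F_\tau)\big)\le\theta^{s+1}u\Big(6+48\cdot\frac79\Big)<48\,\theta^su.$$

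**Step 4: dropping $h_j$ is profitable.** Drop $h_j$. In every gadget with $J\subseteq A_s$, keep exactly the vertices whose sets contain $j$.

This creates no triangle through these gadgets. The heavy neighbors of gadget vertices are pairwise nonadjacent, so such a triangle would contain an edge inside a modified gadget. Every such edge joins types $+$ and $-$ and has $S\cap S'=\{j\}$. These edges form a bipartite graph. The only heavy common neighbor of the endpoints of one of them is $h_j$, which was dropped.

Each modified gadget now retains weight at least $\theta^su\cdot50\cdot3\cdot\frac13=50\,\theta^su$. By Step 3 and Eq. 4, the gadgets gain at least

$$\gamma u\binom mN=\frac{\gamma rm}{3N}=1$$

in total. This exceeds the cost of dropping $h_j$, contradicting optimality. ∎

### A.6 Proof of Theorem 5

Take affinely independent points $p_1,\dots,p_k,o_1,\dots,o_k$, and read class indices modulo $k$. Class $i$ has mass $\alpha r$ at $p_i$. Class $i+1$ has mass $r$ at each point $u_{ij}=2p_i-o_j$, for $j\in[k]$. Affine scores can be prescribed freely at the $p_i$ and $o_j$.

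Choose an index $c(j)$ for each $j$. At $o_j$, give the classes $c(j)+1,c(j)+2,\dots,c(j)$ the scores $k,k-1,\dots,1$. At $p_i$, set $s_i=1/4$, $s_{i+1}=0$, and all other scores to $-k$. This classifier is strictly correct at every $p_i$. It is also strictly correct at $u_{ij}$ when $i\ne c(j)$: there $s_{i+1}-s_i=1/2$ and $s_{i+1}\ge-k$, while all other scores are below $-2k$.

With $c(j)=j$, each class has error at most $r$.

For a fixed class $l$, instead take every $c(j)=l$. Change the scores at $p_l$ to $s_{l+1}=k$, with all others 0. This classifier is strictly correct at every atom except $p_l$.

Dilate the configuration until each of these $k+1$ classifiers is constant on the $\bar\epsilon$-balls around its strictly correct atoms. The first classifier then has robust error at most $r$ on every class. The others show that the optimal objective is at most $\alpha r\min_la_l$.

Now suppose a linear classifier is correct at every $p_i$, and put $\Delta_i=s_i-s_{i+1}$. If it is also correct at $u_{ij}$, then $\Delta_i(p_i)\ge0\ge\Delta_i(u_{ij})$. The tie-breaking rule makes one of these inequalities strict, so

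$$\Delta_i(o_j)=2\Delta_i(p_i)-\Delta_i(u_{ij})>0.$$

Since $\sum_i\Delta_i=0$, for every $j$ some $u_{ij}$ is misclassified. The objective is then at least $kr\min_la_l$, which is not optimal. Hence every minimizer misclassifies some $p_i$. ∎

### A.7 Proof of Theorem 6

Let $Z$ consist of $k$ distinct points within $0.05$ of $(0.5,0.5)$. Let $Z_0$ consist of $k$ distinct points within $0.05$ of the origin. Every class spreads mass $\alpha r$ uniformly on $Z$ and mass $(k-\alpha)r$ uniformly on $Z_0$. Its remaining mass $1-kr=k(k-1)r$ lies at a private *anchor*. The anchors of classes 1 and 2 are $(2.2,0)$ and $(0,2.2)$. The others are far away and far apart.

The anchor balls are disjoint from each other and from $Q=[-1.1,1.1]^2$. The ball around a point of $Z_0$ lies in $Q$ and contains $Z$. The ball around a point of $Z$ meets the anchor balls of both class 1 and class 2.

Classify all anchors robustly, and use each label once on $Z$ and once on $Z_0$. No point of $Z\cup Z_0$ is robust. Every class has boundary error $r$ and standard error $(k-1)r$.

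Now take a minimizer $f$. If an anchor is not robust, its class has standard or boundary error at least $k(k-1)r$, which suffices. Otherwise no point of $Z$ is robust. Let $\pi(z)$ be the mass that each class places at $z$, and put $c_i=b_i-a_i$. Then

$$L(f)=kr\sum_ia_i+\sum_{z\in Z\cup Z_0}\pi(z)\,c_{f(z)}-\sum_{\substack{z\in Z_0\\ f\text{ constant on }B(z,1)}}\pi(z)\,b_{f(z)}.$$

If $f$ is not constant on $Z$, the last sum is empty, and $L(f)\ge kr\sum_ia_i+kr\min_ic_i$. Labeling all of $Q$ by a class $l$ that minimizes $c_l$ beats this bound by $(k-\alpha)rb_l>0$. So $f$ is constant on $Z$, and the class it predicts there has boundary error at least $\alpha r$. ∎
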